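\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,fullpage}

\newcommand{\dproof}{\noindent {Proof.} \quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\hu}{\hat{u}}
\newcommand{\hY}{\hat{Y}}
\newcommand{\eps}{\varepsilon}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{problem}[definition]{Problem}
\newtheorem{remark}[definition]{Remark}

\numberwithin{equation}{section}

\begin{document}
\title{Maximum principles for insider control of SPDEs\\ without the It\^o formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
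We give a short proof of the maximum principles of Draouil and \O ksendal for insider control of an SPDE with jumps whose operator may depend on the control. Solutions are taken in the usual square integrable variational sense. The argument is simplified in two places:
\begin{itemize}
\item
The duality between the state and the adjoint process follows from Fubini's theorem and the isometry of real-valued stochastic integrals. It\^o's formula and stopping times are not used.
\item
One concavity inequality replaces the Fr\'echet calculus for the Hamiltonian.
\end{itemize}
The sufficient principle (under concavity) and the necessary principle (under assumptions on the perturbations and on differentiability of the state and the payoff) then take a few lines each, whether or not the control depends on the space variable. An example shows that local square integrability of the adjoint processes would not be enough.
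\end{abstract}

\section{Introduction}
Let $D\subset\R$ be open, let $T>0$, and consider the controlled stochastic partial differential equation (SPDE)
\begin{align}\label{state0}
dY(t,x)&=[A_{u}Y(t,x)+a(t,x,Y,u,Z)]dt+b(t,x,Y,u,Z)dB(t)\nonumber\\
&\quad+\int_{\R}c(t,x,Y,u,Z,\zeta)\tilde N(dt,d\zeta);\qquad (t,x)\in(0,T)\times D,
\end{align}
with prescribed values $\xi$ at $t=0$ and $\theta$ on $\partial D$. The noise consists of a Brownian motion $B$ and an independent Poisson random measure with compensator $\nu(d\zeta)dt$ and compensated version $\tilde N$. Both are defined relative to a filtration $\{\cF_t\}$ on $(\Omega,\cF,P)$ which satisfies the usual conditions. For each $w$ in the set $\U\subset\R$ of control values, $A_w$ is a linear operator in $x$, and $A_uY(t,x)$ stands for $(A_wY(t,\cdot))(x)$ at $w=u(t,x)$.

The controller is an insider who knows a real random variable $Z$ from the start. Thus $u=u(t,x,Z)$, where $u(\cdot,\cdot,z)$ is adapted for every $z$. The aim is to maximize
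\begin{equation}\label{J}
J(u)=\E\Big[\int_0^T\!\!\int_D h(t,x,Y,u,Z)\,dx\,dt+\int_Dk(x,Y(T,x),Z)\,dx\Big].
\end{equation}

Draouil and \O ksendal \cite{DO2} freeze the value of $Z$ and obtain four maximum principles for the resulting problem. There is a sufficient and a necessary one for general controls (their Theorems 4.1 and 5.1), and a second pair for controls independent of $x$ (their Theorems 6.2 and 6.3). We prove these four results as Theorems \ref{suff}, \ref{nec}, \ref{suff0} and \ref{nec0}.

Three points that are implicit in \cite{DO2} are made explicit here. First, no class of solutions is specified there, and integrability is referred to a stopping argument whose details are omitted. We use the square integrable solutions of the variational theory \cite{Par}, \cite{OPZ}; see (S1) and (S2) in Section 4. Section 7 shows that stopping cannot take the place of such a condition. Second, the necessary principles require differentiation of the payoff under the integral sign; see \eqref{dj} and Remark \ref{rem}. Third, statements about the Hamiltonian hold almost everywhere, since the adjoint processes are defined only up to null sets. On the other hand, we do not need bounded coefficients or a norm on the domain of $A_w$, and the proofs of the sufficient principles use no derivative in the control.

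The proof in \cite{DO2} follows \cite{O} and \cite{OPZ}. It applies It\^o's formula to the product of the adjoint process and a variation of the state, and removes the local martingales by stopping. The same route is taken in \cite{DOS}, and the recent paper \cite{CFVZ} also obtains its duality relation from It\^o's formula. For variational solutions that formula is a substantial theorem. The version with jumps is due to Gy\"ongy and Krylov \cite{GK}, and a shorter proof for continuous martingales is in \cite{Kr}. But a maximum principle needs only the \emph{expected} product at the terminal time. We compute it directly from the weak form of the two equations, one test function at a time. No quadratic covariation, maximal inequality, path regularity in $L^2(D)$ or vector-valued stochastic integral enters. The only results we quote, apart from measure theory, are the It\^o isometry and the spectral theory of self-adjoint operators.

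The ingredients have precedents. The duality identity goes back to Bismut \cite{Bi}. Backhoff and Silva \cite{BS} isolate it in finite dimensions, where they derive it from It\^o's formula and the Burkholder--Davis--Gundy inequality. Obtaining duality from Fubini's theorem and the isometry is the method used for stochastic Volterra equations by Yong \cite{Y}, and a non-adapted process like our $\Gamma$ appears in \cite{MOZ}. Approximation by operators that are contractions on both spaces of the variational setting is the idea of \cite{Kr}. The concavity step is a form of the supergradient argument behind the theorems of Mangasarian \cite{M} and Arrow; see \cite{FOS}. Our contribution is to combine these into a short and complete proof for \eqref{state0}.

\section{The parametrized problem}
In \cite{DO1} and \cite{DO2} the variable $Z$ is assumed to have a Donsker delta functional $\delta_Z$. This provides a conditional density of $Z$ given $\cF_t$,
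\[
\rho(t)=\rho(t,z)=\E[\delta_Z(z)|\cF_t]\ge 0,
\]
which is assumed to be a square integrable martingale on $[0,T]$. The payoff is then written as $J(u)=\int_\R j(u)(z)dz$, with $j$ as in \eqref{j} below. The four maximum principles concern $j(\cdot)(z)$ for a single $z$, so this representation plays no part in their proofs. We fix $z$ and drop it from the notation. We usually drop $t,x,\omega$ as well.

It is convenient to treat the two noises as one. Let $\cK=\R\oplus L^2(\nu)$, and for $\sigma=(b,c)$ and $\kappa=(q,r)$ in $\cK$ write
\[
\sigma\cdot\kappa=bq+\int_\R c(\zeta)r(\zeta)\nu(d\zeta),\qquad
\sigma\,dM=b\,dB(t)+\int_\R c(\zeta)\tilde N(dt,d\zeta).
\]
If $S$ and $\kappa$ are predictable, $\cK$-valued and in $L^2(dt\times P)$, then their integrals are square integrable martingales, and the It\^o isometry reads
\begin{equation}\label{iso}
\E\Big[\int_0^TS\,dM\int_0^T\kappa\,dM\Big]=\E\int_0^TS\cdot\kappa\,dt.
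\end{equation}
Integrands are always taken in their predictable versions.

The coefficients $a$, $\sigma=(b,c)$, $h$ and $k$ are $C^1$ in $(y,u)$, with $\sigma$ regarded as a map into $\cK$. Subscripts denote partial derivatives. The operators $A_w$ are defined on a vector space $\cD$ of functions on $D$. Let $\cA$ be a family of predictable $\U$-valued controls. Each $u\in\cA$ has a state $Y=Y^u$ with
\begin{equation}\label{state}
dY=[A_uY+a(Y,u)]dt+\sigma(Y,u)dM;\qquad Y(0)=\xi,\quad Y|_{\partial D}=\theta,
\end{equation}
and a payoff
\begin{equation}\label{j}
j(u)=\E\Big[\int_0^T\!\!\int_D\rho\,h(Y,u)\,dx\,dt+\int_D\rho(T)k(Y(T))\,dx\Big].
\end{equation}

\begin{problem}\label{prob}
Maximize $j(u)$ over $u\in\cA$.
\end{problem}

\section{A duality formula}
Let $V$ be a Hilbert space which is continuously embedded in $L^2(D)$ and contains $C_c^\infty(D)$ as a dense subspace. Then $V\subset L^2(D)\subset V^*$, and the pairing $\langle\cdot,\cdot\rangle$ of $V^*$ with $V$ extends the inner product $(\cdot,\cdot)$ of $L^2(D)$. The choice $V=H_0^1(D)$ gives variational solutions of second order equations, and $V=L^2(D)$ gives strong solutions. A Banach space that carries a bounded coercive linear operator has an equivalent Hilbert norm, so for such operators the setting of \cite{PR} is no more general.

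\begin{definition}\label{def}
An adapted $L^2(D)$-valued process $X$ is a \emph{square integrable solution} of $dX=Fdt+SdM$ if $F$ and $S$ are predictable,
\[
\E\Big[\|X(0)\|_{L^2}^2+\|X(T)\|_{L^2}^2+\int_0^T\big\{\|X\|_V^2+\|F\|_{V^*}^2+\|S\|^2_{L^2(D;\cK)}\big\}dt\Big]<\infty,
\]
and for every $\phi\in V$ (equivalently, every $\phi\in C_c^\infty(D)$) and every $t$,
\begin{equation}\label{weak}
(X(t),\phi)=(X(0),\phi)+\int_0^t\langle F,\phi\rangle ds+\int_0^t\Big(\int_DS\phi\,dx\Big)dM\quad\text{a.s.}
\end{equation}
\end{definition}

As test functions we use an orthonormal basis $\{e_i\}\subset V$ of $L^2(D)$ with the following property. After passing to an equivalent norm on $V$, the projections $\Pi_nv=\sum_{i\le n}(v,e_i)e_i$ satisfy
\begin{equation}\label{basis}
\|\Pi_nv\|_V\le\|v\|_V\quad\text{and}\quad\Pi_nv\to v\text{ in }V,\qquad v\in V.
\end{equation}
For $H_0^1(0,1)$ the sine basis will do. In general, the representation theorem for closed forms \cite[Theorem VI.2.23]{Ka} gives a self-adjoint operator $\Lambda\ge0$ in $L^2(D)$ with domain $V$ and $\|v\|_V=\|\Lambda v\|_{L^2}$. Round it up to $\lceil\Lambda\rceil$ by the functional calculus, as one does in proving the Weyl--von Neumann theorem. Since $\lceil\Lambda\rceil-\Lambda$ is bounded, the domain is still $V$, and $\|\lceil\Lambda\rceil v\|_{L^2}$ is an equivalent norm. The spectrum of $\lceil\Lambda\rceil$ consists of integers, so there is an orthonormal basis of eigenvectors $e_i$, with eigenvalues $\mu_i$. The square of the new norm is $\sum_i\mu_i^2(v,e_i)^2$, and \eqref{basis} follows.

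\begin{lemma}{[Duality]}\label{dual}\\
Let $X$ and $p$ be square integrable solutions of
\[
dX=Fdt+SdM,\quad X(0)=0,\qquad\text{and}\qquad dp=-Gdt+\kappa\,dM.
\]
Then
\begin{equation}\label{duality}
\E\Big[(p(T),X(T))+\int_0^T\langle G,X\rangle dt\Big]
=\E\int_0^T\Big\{\langle F,p\rangle+\int_DS\cdot\kappa\,dx\Big\}dt.
\end{equation}
\end{lemma}

\dproof
Test both equations with $e_i$, and for the moment let $X,F,S,p,G,\kappa$ denote the $i$th coordinates. Put $m(t)=\int_0^tS\,dM$ and
\[
\Gamma(s):=p(T)+\int_s^TG\,dt=p(s)+\int_s^T\kappa\,dM,
\]
where the equality is the equation for $p$. Since $X(t)=\int_0^tFds+m(t)$, Fubini's theorem gives
\[
p(T)X(T)+\int_0^TGX\,dt=\int_0^TF(s)\Gamma(s)ds+p(T)m(T)+\int_0^TG(t)m(t)dt.
\]
Every product is integrable, by the Cauchy--Schwarz inequality. Under the expectation we may replace $\Gamma(s)$ by $\E[\Gamma(s)|\cF_s]=p(s)$, and $m(t)=\E[m(T)|\cF_t]$ by $m(T)$. The last two terms then add up to $m(T)\Gamma(0)$, and $\E[m(T)p(0)]=0$. Hence, by \eqref{iso},
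\[
\E\Big[p(T)X(T)+\int_0^TGX\,dt\Big]=\E\int_0^T\{Fp+S\cdot\kappa\}dt.
\]
Summing over $i\le n$ and returning to the original notation, we get
\[
\E\Big[(p(T),\Pi_nX(T))+\int_0^T\langle G,\Pi_nX\rangle dt\Big]
=\E\int_0^T\Big\{\langle F,\Pi_np\rangle+\int_D(\Pi_nS)\cdot\kappa\,dx\Big\}dt.
\]
On each of $L^2(D)$, $L^2(D;\cK)$ and $V$, the $\Pi_n$ are contractions converging strongly to the identity. Dominated convergence gives \eqref{duality}.
\fproof

\section{The sufficient maximum principle}
Fix $\hu\in\cA$, with state $\hY$. Given adjoint variables $p$ and $\kappa=(q,r)$, the \emph{Hamiltonian} at $(t,x,\omega)$ is the following function of $(\varphi,w)\in\cD\times\U$:
\begin{equation}\label{H}
H(\varphi,w)=\rho\,h(\varphi(x),w)+[A_w\varphi(x)+a(\varphi(x),w)]\,p+\sigma(\varphi(x),w)\cdot\kappa.
\end{equation}
With all derivatives evaluated at $(\hY,\hu)$, put $H_y=\rho h_y+a_yp+\sigma_y\cdot\kappa$ and
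\begin{equation}\label{Hprime}
H'(\psi):=\frac{d}{ds}H(\hY+s\psi,\hu)\Big|_{s=0}=p\,A_{\hu}\psi+H_y\psi;\qquad\psi\in\cD.
\end{equation}
The \emph{adjoint equation} for $(p,\kappa)$ is
\begin{equation}\label{adj}
dp=-[A_{\hu}^*p+H_y]dt+\kappa\,dM;\qquad p(T)=\rho(T)k_y(\hY(T)),\quad p|_{\partial D}=0.
\end{equation}

Let $\cD_0$ be the space of functions in $\cD\cap V$ with zero boundary values. Throughout Sections 4--6, solutions of \eqref{state} and \eqref{adj} are understood as follows.
\begin{itemize}
\item[(S1)]
For $u\in\cA$ the integrals in \eqref{j} converge absolutely. For a.e.\ $(t,\omega)$ we have $Y^u(t)\in\cD$, and $a(Y^u,u)$ and $A_u\varphi$, $\varphi\in\cD$, lie in $L^2(D)$. The difference of two states is $\cD_0$-valued for a.e.\ $(t,\omega)$ and is a square integrable solution of the difference of their equations.
\item[(S2)]
The process $p$ is a square integrable solution of \eqref{adj}. For a.e.\ $(t,\omega)$ we have $H_y\in L^2(D)$, and $A^*_{\hu}p\in V^*$ is the adjoint in the sense that $\langle A_{\hu}^*p,\psi\rangle=(p,A_{\hu}\psi)$ for $\psi\in\cD_0$.
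\end{itemize}
The membership $Y^u(t)\in\cD$ is what allows \eqref{H} to be evaluated along the state. The meaning given to $A^*_{\hu}$ is that of \cite[(1.6), (4.13)]{DO2}.

By (S2), the drift $G=A^*_{\hu}p+H_y$ satisfies $\langle G,\psi\rangle=\int_DH'(\psi)dx$ for $\psi\in\cD_0$. So if $X$ is as in Lemma \ref{dual}, with $X(t)\in\cD_0$ and $F(t)\in L^2(D)$ for a.e.\ $(t,\omega)$, then
\begin{equation}\label{key}
\E\,(p(T),X(T))=\E\int_0^T\!\!\int_D\{Fp+S\cdot\kappa-H'(X)\}dx\,dt.
\end{equation}
Here the integral over $D$ converges absolutely for a.e.\ $(t,\omega)$ and is integrable in $(t,\omega)$. All four theorems are read off from \eqref{key}.

\begin{theorem}{[Sufficient maximum principle]}\label{suff}\\
Assume (S1) and (S2), and suppose that for a.e.\ $(t,x,\omega)$
\begin{enumerate}
\item $k$ is concave in $y$,
\item $H$ is concave on the convex set $\cD\times\U$,
\item $H(\hY,w)\le H(\hY,\hu)$ for every $w\in\U$.
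\end{enumerate}
Then $\hu$ solves Problem \ref{prob}.
\end{theorem}

\dproof
Let $u\in\cA$ have state $Y$, and put $X=Y-\hY$. By \eqref{H}, the coefficients $F,S$ of $X$ satisfy
\[
Fp+S\cdot\kappa=H(Y,u)-H(\hY,\hu)-\rho\,[h(Y,u)-h(\hY,\hu)].
\]
Condition 1 and $\rho\ge0$ give $\rho(T)[k(Y(T))-k(\hY(T))]\le p(T)X(T)$. Therefore \eqref{key} yields
\begin{equation}\label{excess}
j(u)-j(\hu)\le\E\int_0^T\!\!\int_DW\,dx\,dt,\qquad W:=H(Y,u)-H(\hY,\hu)-H'(X).
\end{equation}
For $0<\lambda<1$ and $s=\lambda/(1-\lambda)$ we have
\[
\lambda\,(Y,u)+(1-\lambda)(\hY-sX,\hu)=(\hY,\hu+\lambda(u-\hu)).
\]
Apply condition 2 to this convex combination, subtract $H(\hY,\hu)$ and divide by $\lambda$:
\[
H(Y,u)-H(\hY,\hu)+\frac{H(\hY-sX,\hu)-H(\hY,\hu)}{s}
\le\frac{H(\hY,\hu+\lambda(u-\hu))-H(\hY,\hu)}{\lambda}=:Q_\lambda.
\]
As $\lambda\downarrow0$, the left side tends to $W$ by \eqref{Hprime}, and $Q_\lambda$ increases by concavity. Thus
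\begin{equation}\label{WQ}
W\le\lim_{\lambda\downarrow0}Q_\lambda.
\end{equation}
Condition 3 gives $Q_\lambda\le0$, and so $j(u)\le j(\hu)$.
\fproof

\section{The necessary maximum principle}
In this section no concavity is assumed. Instead, let $A_w\varphi(x)$ be differentiable in $w$, write $\dot A$ for its derivative at $w=\hu$, and put
\[
H_u=\frac{\partial}{\partial w}H(\hY,w)\Big|_{w=\hu}=\rho h_u+[\dot A\hY+a_u]p+\sigma_u\cdot\kappa.
\]
Let $\cB$ be a family of bounded predictable fields, which serve as directions of perturbation. (In \cite{DO2} they are the bounded members of $\cA$.) We use the three assumptions of \cite[Section 5]{DO2}, at $\hu$ only.
\begin{itemize}
\item[(A1)]
If $t_0\in[0,T]$ and $\alpha(x,\omega)$ is bounded and jointly Borel in $x$ and $\cF_{t_0}$-measurable in $\omega$, then $\mathbf 1_{(t_0,T]}\alpha\in\cB$.
\item[(A2)]
For $K>0$ the field $\gamma_K=\min\{1,\mathrm{dist}(\hu,\partial\U)/(2K)\}$ is strictly positive. If
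\begin{equation}\label{beta}
\beta=\gamma_K\beta_0\quad\text{with }\beta_0\in\cB,\ |\beta_0|\le K,
\end{equation}
then $\hu+\eps\beta\in\cA$ for $|\eps|<1$.
\item[(A3)]
For each such $\beta$, the derivative $\chi=\frac{d}{d\eps}Y^{\hu+\eps\beta}|_{\eps=0}$ exists and is a square integrable solution of
\begin{equation}\label{chi}
d\chi=[A_{\hu}\chi+a_y\chi+(\dot A\hY+a_u)\beta]dt+[\sigma_y\chi+\sigma_u\beta]dM;\qquad\chi(0)=0.
\end{equation}
For a.e.\ $(t,\omega)$, $\chi$ lies in $\cD_0$ and its drift in $L^2(D)$. As in \cite[(5.5), (5.6)]{DO2}, the derivative is meant in a sense that allows $j$ to be differentiated under the integral sign:
\begin{equation}\label{dj}
\frac{d}{d\eps}j(\hu+\eps\beta)\Big|_{\eps=0}
=\E\Big[\int_0^T\!\!\int_D\rho\,(h_y\chi+h_u\beta)dx\,dt+\int_D\rho(T)k_y\,\chi(T)dx\Big],
\end{equation}
with absolutely convergent integrals.
\end{itemize}

\begin{remark}\label{rem}
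{\rm Formula \eqref{dj} is automatic in the following case. The difference quotients $\chi^\eps$ of the state converge to $\chi$ in $L^2(dt\times dx\times P)$, and at time $T$ in $L^2(dx\times P)$. Moreover $|h_y|+|h_u|+|k_y|\le g(x)$ with $g\in L^1(D)\cap L^2(D)$; for bounded $D$ a constant will do. Indeed, the difference quotient of $h$ is $h_y^\eps\chi^\eps+h_u^\eps\beta$, where $h_y^\eps$ and $h_u^\eps$ are averages of the derivatives over the segment joining the two state--control pairs. Every sequence $\eps\to0$ has a subsequence along which the states converge a.e. By dominated convergence, $\rho h_y^\eps\to\rho h_y$ in $L^2$ and $\rho h_u^\eps\to\rho h_u$ in $L^1$. The term with $k$ is treated in the same way.}
\end{remark}

\begin{theorem}{[Necessary maximum principle]}\label{nec}\\
Under (S1), (S2) and (A1)--(A3), these two statements are equivalent:
\begin{enumerate}
\item $\frac{d}{d\eps}j(\hu+\eps\beta)|_{\eps=0}=0$ for every $\beta$ as in \eqref{beta}.
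\item $H_u=0$ for a.e.\ $(t,x,\omega)$.
\end{enumerate}
\end{theorem}

\dproof
The coefficients $F,S$ of \eqref{chi} satisfy
$Fp+S\cdot\kappa-H'(\chi)=H_u\beta-\rho\,(h_y\chi+h_u\beta)$.
The last term of \eqref{dj} is $\E(p(T),\chi(T))$, so \eqref{key} turns \eqref{dj} into
\begin{equation}\label{grad}
\frac{d}{d\eps}j(\hu+\eps\beta)\Big|_{\eps=0}=\E\int_0^T\!\!\int_DH_u\beta\,dx\,dt.
\end{equation}
The inner integral converges absolutely a.e.\ and is integrable in $(t,\omega)$. This shows that 2 implies 1.

Assume 1. For a Borel set $I\subset D$ put $\eta_I(t)=\int_I\gamma_1H_u\,dx$. The choice $\beta=\gamma_1\mathbf 1_I\mathbf 1_{(0,T]}$ shows that this predictable process is well defined and integrable. The choice $\beta=\gamma_1\mathbf 1_I\mathbf 1_{(t_0,T]}\mathbf 1_C$ with $C\in\cF_{t_0}$ shows that its integral over $(t_0,T]\times C$ is zero. These sets are closed under intersection, include $(0,T]\times\Omega$, and generate the predictable $\sigma$-algebra on it. Hence $\eta_I=0$ a.e. Letting $I$ run through the intersections of $D$ with rational intervals, we get $\gamma_1H_u=0$ a.e. Since $\gamma_1>0$, statement 2 follows.
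\fproof

\section{Controls independent of the space variable}
Now let $\cA_0$ be the set of those controls in $\cA$ that depend on $(t,\omega)$ only, and let $\hu\in\cA_0$. In (S1) and (A1)--(A3) we replace $\cA$ by $\cA_0$, and we take $\alpha$ and the members of $\cB$ independent of $x$. Only the last step of each proof changes.

\subsection{Sufficiency}
\begin{theorem}{[Sufficient maximum principle in $\cA_0$]}\label{suff0}\\
Assume (S1), (S2) and conditions 1 and 2 of Theorem \ref{suff}. Suppose that for a.e.\ $(t,\omega)$ and every $w\in\U$ the function $H(\hY,w)$ is integrable over $D$, with
\[
\int_DH(\hY,w)dx\le\int_DH(\hY,\hu)dx.
\]
Then $\hu$ maximizes $j$ over $\cA_0$.
\end{theorem}

\dproof
Let $u\in\cA_0$. The inequalities \eqref{excess} and \eqref{WQ} were obtained without condition 3. Since $\hu+\lambda(u-\hu)$ is constant in $x$, the function $Q_\lambda$ is integrable over $D$ and $\int_DQ_\lambda dx\le0$. Monotone convergence in \eqref{WQ} gives $\int_DWdx\le0$, and \eqref{excess} gives $j(u)\le j(\hu)$.
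\fproof

\subsection{Necessity}
\begin{theorem}{[Necessary maximum principle in $\cA_0$]}\label{nec0}\\
Under (S1), (S2) and (A1)--(A3) for $\cA_0$, these two statements are equivalent:
\begin{enumerate}
\item $\frac{d}{d\eps}j(\hu+\eps\beta)|_{\eps=0}=0$ for every $\beta$ as in \eqref{beta}.
\item $\int_DH_u\,dx=0$ for a.e.\ $(t,\omega)$.
\end{enumerate}
\end{theorem}

\dproof
Formula \eqref{grad} still holds, and $\beta$ now factors out of the integral over $D$. So 2 implies 1. Conversely, the argument for Theorem \ref{nec} with the single set $I=D$ gives $\eta_D=\gamma_1\int_DH_u\,dx=0$ a.e.
\fproof

\section{Example: local integrability is not enough}
We show that Theorem \ref{suff} fails if the adjoint processes are square integrable only up to stopping times increasing to $T$. The construction is the familiar doubling strategy.

Let $D=(0,1)$, $V=L^2(D)$ and $\U=[-1,1]$, and let $\cA$ consist of all predictable $\U$-valued fields. Take $Z=B(T_0)$ with $T_0>T$, so that $\rho>0$. Fix a nonzero $\psi\in C_c^\infty(D)$ and set
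\[
A_w=0,\qquad a=\psi(x)u,\qquad\sigma=0,\qquad h=-u^2/2,\qquad k=0,\qquad\xi=\theta=0.
\]
All coefficients are smooth and bounded, and (S1) holds with $\cD$ the bounded Borel functions. The payoff is $j(u)=-\frac12\E\int_0^T\!\int_D\rho u^2dx\,dt$, so $u=0$ is the only optimal control up to null sets.

The process $1+\int_0^t(T-s)^{-1/2}dB(s)$ is a Brownian motion started at $1$ and run with the clock $\log(T/(T-t))$. It therefore has a first zero $\tau<T$ a.s. Let $m\ge0$ be this process stopped at $\tau$. Then
\[
p(t,x)=\psi(x)m(t),\qquad q(t,x)=\psi(x)(T-t)^{-1/2}\mathbf 1_{\{t\le\tau\}},\qquad r=0
\]
satisfy $dp=q\,dB$, $p(T)=0$ and $p|_{\partial D}=0$. This is \eqref{adj} for every control. The processes are bounded up to the stopping times $\inf\{t:m(t)\ge n\}\wedge(T-T/n)$, which increase to $T$.

The Hamiltonian $H(\varphi,w)=-\rho w^2/2+\psi^2mw$ is concave and attains its maximum over $\U$ at $\hu=\min\{1,\psi^2m/\rho\}$. Thus $\hu$ satisfies conditions 1--3 of Theorem \ref{suff}. But $\hu>0$ wherever $t<\tau$ and $\psi(x)\ne0$, so $j(\hu)<0=j(0)$.

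\end{document}
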